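# Learning multiple context-free sources from positive data, in transport distance and quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Correctness proofs for grammar induction usually require an oracle, or a restriction that makes the nonterminals visible in the data. We show that neither is needed when error is measured by the fraction of words that must be changed. The learner receives random sentences of length $n$ from any binary probabilistic multiple context-free grammar of bounded dimension, for example any PCFG in Chomsky normal form. It returns a generator whose sentences can be coupled with those of the source so that they differ, on average, in at most $\varepsilon n$ positions. For fixed $\varepsilon$, time and data are quasi-polynomial in $n$, the number of nonterminals and the size of the alphabet. There are no queries, no parse trees, and no assumptions on ambiguity or rule probabilities. The output is a sampling program rather than a grammar. Under a conjecture on planted constraint satisfaction, polynomial time is impossible.

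## 1 Introduction

We would like an algorithm for grammar induction to be correct, to be efficient, to use only raw sentences, and to cover a class rich enough for natural language. Clark (2010) went a long way towards this with distributional lattice grammars, which can be identified in the limit with polynomial update time. His learner needs membership queries, its class omits some context-free languages, and no bound is given on the data it requires. He suggested that corpus statistics might take the place of the oracle.

Later work has either kept the oracle (Clark and Yoshinaka, 2014) or placed conditions on the target. These include substitutability (Yoshinaka, 2011; Kuriyama, 2026), statistically distinguishable nonterminals (Clark, 2006; Shibata and Yoshinaka, 2016), anchor words (Clark and Fijalkow, 2020) and uniform depth (Parley et al., 2026). Some concession seems unavoidable: learning to evaluate the distribution of even a probabilistic automaton is as hard as learning parity with noise (Kearns et al., 1994).

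The concession can be made in the measure of error instead. Sharan et al. (2018) showed that short windows predict any hidden Markov model well on average. As they observe, this criterion lets a model ignore long-range dependencies. We use the transport distance, which charges for a dependency according to the number of words needed to repair it. Ornstein and Weiss (1990) showed that stationary B-processes can be recovered in this distance, in the limit.

We prove that, for every fixed accuracy and dimension, all binary probabilistic multiple context-free grammars can be learned in this sense from positive examples in quasi-polynomial time. We know of no earlier subexponential guarantee of this kind for unrestricted PCFGs. The main difficulty is that the derivation tree is hidden and changes from one sentence to the next. The two halves of a sentence may share linearly many bits of information, and the learner is never told which positions belong together.

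The proof has two parts. After the definitions in Section 2, Sections 3 and 4 build a model that can be refined whenever a statistical test tells it apart from the data, and bound the number of refinements. Section 5 derives tests from the model itself, by substituting fragments into contexts. Section 6 discusses the learning criterion, and Section 7 proves that a model which passes its own substitution tests is close to the source.

## 2 Basic definitions

Fix an alphabet $\Sigma$ and a length $n$, with $|\Sigma|,n\ge2$. A *fragment* on $S\subseteq[n]$ is an element of $\Sigma^S$. Fragments $x$ and $z$ on disjoint sets combine into a fragment $xz$, and we call $z$ a *context* for $x$.

A *measure* is a nonnegative function on $\Sigma^S$. For a possibly signed measure $\mu$ we write $\mu(F)=\sum_x\mu(x)F(x)$ and $\|\mu\|=\sum_x|\mu(x)|$. Inequalities between measures are pointwise, as is the product $F\mu$. Logarithms are natural, and arithmetic operations have unit cost.

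**Definition 1.** The *transport distance* $W(\mu,\mu')$ between distributions on $\Sigma^S$ is the minimum, over couplings of $x\sim\mu$ and $x'\sim\mu'$, of the expected fraction of positions at which $x$ and $x'$ differ.

We use the following standard facts. $W$ is a jointly convex metric, and $W(\mu,\mu')\le\|\mu-\mu'\|/2$. The distance between two products over the same partition is at most the largest distance between corresponding factors. By Kantorovich duality, $W(\mu,\mu')$ is the maximum of $\mu'(f)-\mu(f)$ over functions $f$ that are 1-Lipschitz for normalised Hamming distance.

In a *binary multiple context-free grammar of dimension $k$* (Seki et al., 1991), each nonterminal derives tuples of at most $k$ nonempty strings. A rule either produces one letter, or builds a tuple by concatenating the components of two tuples, using each component exactly once. Dimension 1 is Chomsky normal form. We attach arbitrary probabilities to the rules.

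Throughout, $P$ is the distribution of such a grammar conditioned on length $n$, which we assume has positive probability. The grammar has at most $N$ nonterminals, and $\nu_S$ is the marginal of $P$ on $S$. We put
$$s=Nn^{2k},\qquad d=\lceil\log_{3/2}n\rceil,\qquad U=2n\log|\Sigma|+3,\qquad \Lambda=2sU^2 .$$

**Example 1.** Let $n=2t^2$. Form $w$ from $t$ random bits by repeating each bit $t$ times, and output $ww$. This source has a small grammar of dimension 2. A model that draws the two halves independently loses only $O(1/t)$ bits per word. Its transport distance from the source is nevertheless at least $1/4$, which is the mean fraction of positions that must change to make its halves equal. By contrast, ignoring one parity check on a random string costs at most $1/n$.

## 3 Representation

A *split* of $S$ is a pair $(X,Z)=(S\cap I,S\setminus I)$, where $I$ is a union of at most $k$ intervals and both parts have size at least $|S|/3$. A set with two or more positions has between 1 and $s$ splits.

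Starting from $[n]$, we take both parts of every split as children, and continue down to single positions. The nodes of the resulting tree are called *scopes*. Different occurrences of a set count as different scopes, so each scope other than the root has one parent and one *sibling*, the other part of its split. The tree has depth at most $d$ and at most $(2s)^{d+1}$ nodes.

The next lemma is all we need to know about the grammar. It uses the familiar balancing of arithmetic circuits (Valiant et al., 1983). Write $M(\alpha)=2(sn/\alpha)^d$.

**Lemma 1.** *For each scope $R$ and $0<\alpha\le1/2$ there is a family of at most $(2s)^{d+1}$ distributions $P_v$, called components, on $R$ and its descendants, such that:*

1. *a root component on $R$ satisfies $\|P_v-\nu_R\|\le2\alpha$;*
2. *a component on $S$, where $|S|\ge2$, is a convex combination of products $P_a\times P_b$ of components over splits of $S$;*
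3. *a component on $S$ satisfies $P_v\le M(\alpha)\nu_S$.*

*Proof.* A *system* on $S$ is a list of at most $s$ measures, called items. The domain of an item is a nonempty set $S\cap I$, with $I$ a union of at most $k$ intervals. An item on one position is arbitrary. Any other item is a nonnegative combination of earlier items with the same domain, and of products of two earlier items whose domains partition its own.

The inside probabilities, with one item for each nonterminal and tuple of disjoint intervals, form a system on $[n]$. Summing out the positions outside $R$ gives a system on $R$ with an item proportional to $\nu_R$. Here and below, items whose domains become empty are absorbed into the coefficients.

Let $f$ be an item with domain $S$ in a system on $S$, with $|S|\ge2$. Call an item balanced if it has between $|S|/3$ and $2|S|/3$ positions. Take a balanced item $g$, with domain $X$. For each item $e$, let $e'$ be its value when $g$ is replaced by zero. No product has two factors that depend on $g$, so
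$$e=e'+g\times\partial e .$$
Here $\partial$ is linear, $\partial g=1$, and $\partial e=0$ unless the domain of $e$ contains $X$. Also $\partial(e_1\times e_2)=\partial e_1\times e_2$ when the domain of $e_1$ contains $X$. Hence the items $\partial e$, together with the items disjoint from $X$, form a system on $S\setminus X$. The items inside $X$ form a system on $X$.

Now delete $g$ and repeat with $f'$. When no balanced item remains, all items with more than $2|S|/3$ positions vanish. This follows by induction along the list, since the larger factor in each of their products has more than $|S|/3$ positions. Thus $f$ is a sum of at most $s$ products over splits, and the same argument applies to each factor.

After normalising, we obtain a tree of distributions $P_v^\circ$ that satisfies (2) and has root $\nu_R$. Forbid every term whose mixture weight is below $\alpha/(sn)$. Generating from $P_v^\circ$ involves fewer than $n$ choices of a term, so it meets a forbidden term with probability at most $\alpha$. Let $P_v$ be its law conditioned on meeting none, and discard the nodes below forbidden terms.

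Then (1) and (2) hold, and $P_v\le2P_v^\circ$. The product $\pi$ of the weights on the path to $v$ is at least $(\alpha/sn)^d$, and $\pi P_v^\circ\le\nu_S$. This gives (3). ∎

The learner never sees the components. It maintains the following object.

**Definition 2.** Fix $0<\eta\le1/2$ and put $\Gamma=2U/\eta$. A *model* has, at each scope $S$, a positive measure $u_S$ and a finite set $\Phi_S$ of *features* $\Sigma^S\to[-1,1]$. Initially $u_S$ is the uniform distribution and $\Phi_S=\{1\}$.

Let $r_S$ be $u_S$ plus the uniform distribution. Let $\mathcal V_S$ list the *versions* of $r_S$, meaning all its past and present values. The *cap* is
$$c_S=\Gamma\sum_{\text{splits }(X,Z)}\ \sum_{r\in\mathcal V_X,\;r'\in\mathcal V_Z}r\times r',$$
with $c_S=\infty$ when $|S|=1$. Let $o_S$ be the indicator of $\{u_S\le c_S/2\}$, and put
$$q_S=o_Su_S,\qquad \lambda_S=r_S+\sum_{\text{splits }(X,Z)}r_X\times r_Z,\qquad \kappa_S=\frac12\Big(\nu_S+\frac{r_S}{\|r_S\|}\Big).$$

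The measure $q_S$ is the current estimate of $\nu_S$. The cap will allow us to sample from it, and $\kappa_S$ will supply contexts.

The model changes in two ways. First, we may store a feature. This is a table if $|S|=1$. Otherwise it is a straight-line program whose inputs are the values of previously stored functions at $x$ and at restrictions of $x$. A stored feature never changes.

Second, for $\psi=\pm\phi\phi'$ with $\phi,\phi'\in\Phi_S$, we may *update* $u_S$ to $(1+\eta o_S\psi)u_S$. The *gap* of $\psi$ is $\nu_S(o_S\psi)-q_S(\psi)$.

**Lemma 2.** *Suppose that every update has gap at least $2\eta$. Put $V=U/\eta^2$ and $D_0=2\Gamma sV^2U^2$.*

1. *Each scope has at most $V$ versions. Each version satisfies $1\le\|r\|\le U$ and $r\le2c_S$. Also $\|\lambda_S\|\le\Lambda$, and $\|2c_S\|\le D_0$ when $|S|\ge2$.*
2. *Every stored function can be evaluated in time polynomial in the size of the model.*
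3. *With high probability we can compute $\|r\|$, and sample from $r/\|r\|$, to within a factor $1\pm\zeta$. The expected time is polynomial in the size of the model, $|\Sigma|$, $D_0^d$ and $1/\zeta$.*

*Proof.* Consider $J=\nu_S(\log u_S)-\|u_S\|$. Initially $J\ge-n\log|\Sigma|-1$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, an update increases $J$ by at least $\eta^2$. On the other hand,
$$J\le\log\|u_S\|-\|u_S\|\le\min(-1,-\|u_S\|/2).$$
This bounds the number of updates and the mass. Caps never decrease, and an update acts only where $u_S\le c_S/2$. So $u_S\le c_S$ always holds, and (1) follows.

For (2), evaluate the stored functions on the restrictions of $x$, in their order of creation.

For (3), single positions are handled by enumeration. Otherwise propose from $c_S/\|c_S\|$, a mixture of products of normalised versions on the children, and accept with probability $r/(2c_S)$. The acceptance rate is $\|r\|/\|2c_S\|\ge1/D_0$. Estimating it gives $\|r\|$, which we store. If the masses and sampling probabilities of the children are right to within $e^{\pm t}$, and the rate is estimated to within $e^{\pm t}$, then those of $r$ are right to within $e^{\pm12t}$. It suffices to start with accuracy of order $12^{-d}\zeta$. ∎

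We take $1/\zeta$ much larger than the number of samples requested by the rest of the algorithm, and than the inverse of every tolerance. We may then treat sampling and masses as exact. All estimates use fresh samples. We assume that they meet their tolerances, which by a union bound costs a logarithmic factor.

## 4 Search

Fix $0<\gamma<1$. A *test* is a scope $R$ together with an evaluable function $F:\Sigma^R\to[-1,1]$ such that
$$|\nu_R(F)-q_R(F)|\ge\gamma .$$

We cannot simply store a test as a feature. Our tests will evaluate the model on many other strings, so storing them would multiply the cost of evaluation at every round. A test may also point to a region where the cap forbids updates. We therefore approximate $F$ using what the model already has, and pass the remainder down to a smaller scope.

The *moments* at $S$ are the signed measures $\phi q_S$, for $\phi\in\Phi_S$, and the *product moments* $\phi q_X\times\phi'q_Z$, for splits $(X,Z)$ with $\phi\in\Phi_X$ and $\phi'\in\Phi_Z$. The following is the boosting argument of Trevisan et al. (2009).

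**Lemma 3.** *Given $F:\Sigma^S\to[-1,1]$, we can construct a function $p=\mathrm{Fit}(S,F)$, storable as a feature, with $|\xi(F-p)|\le\eta$ for every moment $\xi$. If $|S|=1$ then $p=F$. Otherwise the construction takes at most $4\Lambda^2/\eta^2$ steps.*

*Proof.* If $|S|=1$, tabulate $F$. Otherwise start with $p=0$, and estimate each $\xi(F-p)$ to within $\eta/4$. If an estimate has magnitude at least $3\eta/4$, add $\pm\frac{\eta}{2\Lambda}\xi/\lambda_S$ to $p$, with the sign of the estimate. Clip $p$ to $[-1,1]$ and repeat.

Since $|\xi|\le\lambda_S$, each step lowers $\lambda_S((F-p)^2)$ by at least $\eta^2/(2\Lambda)-\eta^2/(4\Lambda)$. This quantity starts at no more than $\Lambda$. The resulting program does not refer to $F$. ∎

The procedure $\mathrm{Refine}(R,F)$ starts with $S=R$ and repeats the following steps.

1. Compute $p=\mathrm{Fit}(S,F)$ and propose $o_Sp$ as a feature for $S$. If $|S|=1$, leave the loop.
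2. Let $F'$ be $(F-p)/2$ or $1-o_S$, with equal probability.
3. Choose a child $X$ of $S$ uniformly, with sibling $Z$, and draw $z\sim\kappa_Z$. Replace $S$ by $X$, and $F$ by $x\mapsto F'(xz)$.

It then stores the proposed features and estimates all gaps, at all scopes, to within $\eta$. If some estimate is at least $3\eta$, it performs one such update. Thus Lemma 2 applies, and an update is certain whenever some gap is at least $4\eta$.

We choose the parameters in the following order:
$$M_1=M(\gamma/16),\quad \ell=\sqrt{5M_1U},\quad \tau=\frac\gamma8(36\ell)^{-d},\quad H=\frac{M_1}{\tau},\quad \eta=\frac{\tau}{5H^2}.$$

For the analysis, take the components of Lemma 1 for every scope $R$, with $\alpha=\gamma/16$. For a component $P_v$ on $S$, let $g_v=P_v/\nu_S$, and define
$$E_v=\min_{h=\sum_{\phi\in\Phi_S}t_\phi\phi}\Big[\nu_S\big((g_v-h)^2\big)+\tau\sum_\phi|t_\phi|\Big].$$
This lies in $[0,M_1]$ and never increases. A call of Refine is *productive* if it makes an update or lowers some $E_v$ by at least $\tau^2$.

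**Lemma 4.** *Given any test, Refine is productive with probability at least $\rho=(\tau/(96s\ell HU))^d$.*

*Proof.* We may assume that all gaps are below $4\eta$ at the start. Let $h_v$ attain $E_v$, and put $\sigma_v=h_vq_S$. The coefficients of $h_v$ have absolute sum at most $H$, and $\nu_S(h_v^2)\le4M_1$. Hence
$$q_S(h_v^2)\le4M_1+4\eta H^2\le5M_1,$$
and $\|\sigma_v\|\le\ell$ by Cauchy–Schwarz.

We record two facts about a step at $S$. First, both choices of $F'$ satisfy
$$|\xi(F')|\le\eta\quad\text{for every product moment }\xi. \tag{1}$$
For the first choice this is Lemma 3. For the second, we have $|\xi|\le c_S/\Gamma<2u_S/\Gamma$ wherever $o_S=0$, and $2U/\Gamma=\eta$.

Second, put $\phi=o_Sp$. Let $\mu$ be a distribution, and let $\sigma$ be a signed measure supported where $o_S=1$. From $F=(F-p)+(1-o_S)p+\phi$ we get
$$|\mu(F)-\sigma(F)|\le3\max_{F'}|\mu(F')|+|\mu(\phi)-\sigma(\phi)|+|\sigma(F-p)|, \tag{2}$$
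where the maximum is over the two choices.

Put $e_i=(\gamma/8)(36\ell)^{-i}$. Say that the procedure is *on course* after $i$ descents if it is at the scope of a component $P_v$ with $\max_{F'}|P_v(F')|\ge e_i$.

At the start, apply (2) to $\nu_R$ and $q_R$. If $\phi$ or $-\phi$ has gap at least $4\eta$, the call is productive. Otherwise $\max|\nu_R(F')|\ge(\gamma-5\eta)/3\ge\gamma/4$. The root component is within $\gamma/8$ of $\nu_R$, so we are on course.

Now suppose that we are on course, and write $e=e_i$. Both choices of $F'$ vanish when $|S|=1$. So $|S|\ge2$, $i<d$ and $\tau\le e/(36\ell)$. With probability at least $1/2$ the maximising $F'$ is chosen. Some term of $P_v$ then has $|(P_a\times P_b)(F')|\ge e$, whereas (1) gives $|(\sigma_a\times\sigma_b)(F')|\le\eta H^2\le e/3$. Therefore one of
$$\big((P_a-\sigma_a)\times P_b\big)(F'),\qquad \big(\sigma_a\times(P_b-\sigma_b)\big)(F')$$
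has magnitude at least $e/3$.

In either case one factor is a difference $P_w-\sigma_w$, of norm at most $2\ell$. The other factor, on the sibling $Z$, has norm at most $\ell$ and is bounded in absolute value by $2HU\kappa_Z$. Consider the contexts $z$ for which
$$|(P_w-\sigma_w)(F'(\cdot\,z))|\ge e/(6\ell). \tag{3}$$
The remaining contexts contribute at most $e/6$. So these contexts carry absolute mass at least $e/(12\ell)$ in the sibling factor, and have $\kappa_Z$-probability at least $e/(24\ell HU)$. Altogether, we reach the scope of $w$ with such a context with probability at least $\tau/(96s\ell HU)$.

At that scope, dropping subscripts, the proposed feature $\phi$ satisfies
$$P_w(\phi)-\sigma_w(\phi)=\nu\big((g_w-h_w)\phi\big)+\big[\nu(h_w\phi)-q(h_w\phi)\big].$$
If the first term has magnitude at least $2\tau$, then adding $\pm\tau\phi$ to $h_w$ lowers $E_w$ by at least $4\tau^2-2\tau^2$. If the bracket has magnitude at least $4\eta H$, then some $\pm\phi\phi'$ has gap at least $4\eta$. In both cases the call is productive.

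Otherwise the last two terms of (2), applied to $P_w$ and $\sigma_w$, total at most $2\tau+5\eta H\le3\tau\le e/(12\ell)$. With (3) this gives $\max|P_w(F')|\ge e/(36\ell)$, so we are still on course.

We cannot be on course at a single position, so productivity is assured within $d$ successful descents. ∎

**Lemma 5.** *However the tests are chosen, with probability at least $1-\delta$ the number of calls of Refine is at most $\exp(\mathrm{poly}(d,\log(sU/\gamma\delta)))$. The size of the model is at most $|\Sigma|$ times a bound of the same form.*

*Proof.* By Lemmas 1 and 2, the number of productive calls is at most
$$N_0=(2s)^{d+1}\big(V+(2s)^{d+1}M_1/\tau^2\big).$$
By Lemma 4, with probability $1-\delta$ the number of calls is $O(N_0\rho^{-1}\log(2/\delta))$. Each call stores at most $d+1$ features, whose sizes are bounded by Lemma 3. ∎

Neither bound depends on the cost of evaluating the tests. This is what allows the tests to be built from the model.

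## 5 Substitution

We now describe how to replace every part of a fragment while hardly changing its distribution. Fix $0<\theta\le1/2$, and put
$$M=M(\theta),\qquad m=\lceil2\theta^{-2}\log(4M^2\Lambda)\rceil,\qquad D=\Lambda D_0^{3m},\qquad N_e=\lceil12mM^2D/\theta\rceil .$$

Let $|S|\ge m$. In the expression for $\lambda_S$, repeatedly replace a version on a scope $Y$ with $|Y|>|S|/m$ by its upper bound $2c_Y$, and expand the sum. We obtain
$$\lambda_S\le\bar\lambda=\sum_j\mu_j .$$
Each $\mu_j$ is a multiple of a product of versions, over a partition of $S$ into *pieces* with sizes in $(|S|/3m,\;|S|/m]$. There are fewer than $3m$ pieces. Each replacement multiplies the mass of a term by at most $D_0$, so $\|\bar\lambda\|\le D$. Each term has mass at least 1, so there are at most $D$ terms. Put $w=\lambda_S/\bar\lambda$, which takes values in $(0,1]$.

**Definition 3.** To draw a *probe* for $S$, draw $N_e$ independent *exemplars* for every piece of every $\mu_j$, from the corresponding normalised version. The probe assigns a random *label* to $x\in\Sigma^S$ as follows.

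1. Choose $j$ with probability $\mu_j(x)/\bar\lambda(x)$.
2. Visit the pieces of $\mu_j$ in order. At each piece the candidates are its current content and its $N_e$ exemplars. Substitute one candidate, with probability proportional to the value of $w$ on the resulting fragment.
3. If an exemplar was chosen at every piece, return $j$ and the indices of the chosen exemplars. Otherwise return $\bot$.

If $|S|<m$, the label is simply $x$.

A probe and a label determine the final fragment, where we let $\bot$ stand for some fixed fragment. Write $K_S\mu$ for the law of that fragment when $x\sim\mu$ and the probe is drawn afresh.

For a randomised labelling $C$, write $C\mu$ for the measure it induces on labels. Then
$$\|K_S\mu-K_S\mu'\|\le\mathbb E\,\|C\mu-C\mu'\|, \tag{4}$$
where the expectation is over probes $C$ for $S$.

**Lemma 6.** *Every distribution $\mu\le4M^2\lambda_S$ satisfies $W(\mu,K_S\mu)\le2\theta$.*

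For a product measure the corresponding statement is Marton's (1986) transport inequality. In general $\lambda_S$ need not be concentrated. Austin (2018) deals with such measures by decomposing them, nonconstructively, into concentrated parts. We avoid a decomposition by using forward and backward martingales (Lyons and Zheng, 1988; Naor et al., 2006). Each substitution is a multiple-proposal step in the sense of Tjelmeland (2004).

*Proof.* The case $|S|<m$ is trivial. Otherwise let $x^0,x^1,\dots,x^l$ be the successive fragments, and suppose first that $x^0\sim\lambda_S/\|\lambda_S\|$. Then $(j,x^0)$ has law $w\mu_j/\|\lambda_S\|$.

Let $Y_i$ consist of $j$, the content outside piece $i$ at step $i$, and the $N_e+1$ candidates in random order. Suppose that $(j,x^{i-1})$ has the law just given. Since $\mu_j$ is a product, the index of the old content, given $Y_i$, has probabilities proportional to the candidates' values $w_0,\dots,w_{N_e}$. The new index is an independent draw with the same probabilities. So the law is preserved, and $x^{i-1}$ and $x^i$ have the same conditional law given $Y_i$.

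The probability that the two indices coincide at step $i$ is at most
$$\sum_j\frac{\|\mu_j\|}{\|\lambda_S\|}\,\mathbb E\left[\frac{\sum_tw_t}{N_e+1}\cdot\frac{\sum_tw_t^2}{(\sum_tw_t)^2}\right]\le\frac{D}{\|\lambda_S\|N_e}. \tag{5}$$
In this expectation all candidates and all other pieces are drawn independently from their normalised versions.

Let $f$ be 1-Lipschitz, and put $a_i=\mathbb E[f(x^i)\mid Y_i]$. Then $f(x^l)-f(x^0)=A+B$, where
$$A=\sum_i\big(f(x^i)-a_i\big),\qquad B=\sum_i\big(a_i-f(x^{i-1})\big).$$
Given $j$, the sequence $x^0,Y_1,x^1,\dots,Y_l,x^l$ is a Markov chain. So $A$ is a sum of martingale differences, and $B$ is one in reversed time. Given $Y_i$, the $i$th term of either sum ranges over an interval no longer than the relative size of piece $i$. The squares of these sizes sum to at most $1/m$. By Hoeffding's lemma, $\mathbb Ee^{tA}$ and $\mathbb Ee^{tB}$ are at most $e^{t^2/8m}$.

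Now start from $\mu$. This multiplies the probability of each trajectory by at most $4M^2\|\lambda_S\|$. Jensen's inequality gives $t\,\mathbb EA\le\log(4M^2\Lambda)+t^2/(8m)$ for all $t>0$, so
$$\mathbb EA\le\sqrt{\log(4M^2\Lambda)/(2m)}\le\theta/2 .$$
The same holds for $B$. By duality, the law of $x^l$ is within $\theta$ of $\mu$. By (5), the label is $\bot$ with probability at most $12mM^2D/N_e\le\theta$. ∎

## 6 Learning Model

The learner is given $\Sigma,n,k,N$, parameters $0<\varepsilon,\delta<1/2$, and independent samples from $P$. With probability at least $1-\delta$ it must output a generator, that is, a randomised program needing no further data, whose law $Q$ satisfies $W(P,Q)\le\varepsilon$.

This criterion limits overgeneralisation, since a generated sentence is on average within $\varepsilon n$ substitutions of a grammatical one. It also limits memorisation. By Fano's inequality at each position, the entropies of $P$ and $Q$ differ by at most $n(h(\varepsilon)+\varepsilon\log|\Sigma|)$, where $h$ is the binary entropy. More generally, every 1-Lipschitz statistic has the right mean to within $\varepsilon$, however hard it is to compute.

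Polynomial time seems too much to ask, as we can see by adapting a construction of Sharan et al. (2018). Fix $n$ and a distribution $\pi$ on $\{0,1\}^n$. A *clause* is a sequence of $n$ pairs $(i_j,b_j)$, with distinct variables $i_j\in[t]$ and bits $b_j$. In the distribution *planted* by $y\in\{0,1\}^t$, the variables are uniform. The vector $(b_j\oplus y_{i_j})_j$ is drawn from $\pi$ with probability $1/2$, and uniformly otherwise.

We use the following weak form of the conjecture of Feldman et al. (2015).

**Assumption.** For every $c$ there is an $r$ such that, if every $r$ coordinates of $\pi$ are uniform, no algorithm running in time polynomial in $t$ distinguishes the planted distributions from the uniform one using $t^c$ clauses.

**Proposition 1.** *Under this assumption, no learner has both learning time and generation time polynomial in $n$, $N$ and $|\Sigma|$, even for $k=1$ and $\varepsilon=\delta=0.01$.*

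*Proof.* Suppose there is one, with exponent $c-1$, and take the corresponding $r$. For large even $n$ there is a linear code of dimension $n/2$ whose dual has distance greater than $r$. Let $\pi$ be uniform on this code.

Divide the variables into $n$ equal blocks. Keep the clauses whose $j$th variable lies in block $j$ for every $j$, and renumber within blocks. This is a constant fraction of the clauses. They are sentences over an alphabet of size $2t/n$. In both the planted and the uniform case they come from a PCFG whose number of nonterminals depends only on $n$. So $t^c$ clauses suffice to run the learner.

For large $n$, at least nine tenths of all bit vectors are at distance $n/10$ or more from the code, by counting. The relative distance of $(b_j\oplus y_{i_j})_j$ from the code is 1-Lipschitz. The planted source is therefore at transport distance at least $0.045$ from uniform. Since $|\Sigma|^n$ is polynomial in $t$, we can estimate the law of the generator and compute its distance from uniform by linear programming. This distinguishes the two cases. ∎

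The assumption is used nowhere else.

## 7 Learning Algorithm

Put $\theta=\varepsilon/(6d+6)$, take $M$ and $m$ from Section 5, and set
$$T=\lceil32\theta^{-2}\log M\rceil,\qquad \gamma=\frac{\theta}{32M(4MU)^T}.$$
Section 4 now determines $\eta$, which in turn determines $D_0$, $D$ and $N_e$. No parameter depends on a later one.

A random *view* of a scope $X$, with parent $S$ and sibling $Z$, is a randomised labelling of $\Sigma^X$ drawn as follows.

- With probability $1/2$ it is a probe for $X$.
- Otherwise it is $x\mapsto C(xz)$, where $C$ is a probe for $S$ and $z\sim\kappa_Z$.

A view of the root is always a probe for the root. A *panel* consists of $T$ independent views. It labels $x$ by applying them all with independent randomness.

### 7.1 Algorithm

Here $\delta'$ is the failure probability allowed for a single estimate or search.

> **Algorithm 1.** Start with the initial model and repeat:
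>
> 1. For each scope $X$, draw $\lceil(2U/\gamma)\log(1/\delta')\rceil$ panels. For each panel $C$, estimate the signed measure $C\nu_X-Cq_X$ to within $\gamma$ in norm.
> 2. If every estimate has norm below $2\gamma$, stop and output a sampler for $q_{[n]}/\|q_{[n]}\|$.
> 3. Otherwise take a scope $X$ and a panel $C$ whose estimate has norm at least $2\gamma$. Let $F(x)$ be the expected sign of that estimate at the label $C(x)$. Call $\mathrm{Refine}(X,F)$.

We deal with the running time first. Call a quantity *moderate* if its logarithm is bounded by a fixed polynomial in $k$, $\log(nN|\Sigma|/\delta)$ and $1/\varepsilon$.

**Lemma 7.** *With probability at least $1-\delta$, Algorithm 1 stops in moderate time, and its final model satisfies*
$$\mathbb E\,\|C\nu_X-Cq_X\|\le4\gamma \tag{6}$$
*at every scope $X$, where the expectation is over panels.*

*Proof.* The function in step 3 has $\nu_X(F)-q_X(F)\ge2\gamma-\gamma$, so it is a test. The numbers $d$, $\log s$, $m$, $T$ and $\log(1/\gamma)$ are polynomial in the stated parameters. By Lemma 5, the number of rounds and the size of the model are moderate. So are $1/\eta$, $D_0^d$, $D$ and $N_e$.

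A panel has at most $(DN_e^{3m}+1+|\Sigma|^m)^T$ labels, which is moderate. Hence step 1 needs a moderate number of samples. For $q_X$ we sample from $r_X/\|r_X\|$, with importance weights at most $U$. The probability of each label given $x$ can be computed directly from Definition 3, so $F$ can be evaluated in moderate time. A call of Refine therefore takes moderate time, and moderate values of $1/\delta'$ and $1/\zeta$ suffice.

If a panel had discrepancy above $3\gamma$ with probability at least $\gamma/(2U)$, step 1 would find one, except with probability $\delta'$. The discrepancy never exceeds $2U$, so (6) follows. ∎

From now on we fix a model that satisfies (6). We first show that the model contains a stand-in for each component, which behaves like that component under substitution, both alone and in context. This is a form of the dense model theorem (Reingold et al., 2008). We prove it by conditioning on a few labels, as in Raghavendra and Tan (2012).

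**Lemma 8.** *Let $X$ have parent $S$ and sibling $Z$. Let $P'\le M\nu_X$ and $\kappa'\le4MU\kappa_Z$ be distributions. There is a distribution $Q'\le2Mq_X$ such that*
$$\|K_XP'-K_XQ'\|\le\theta,\qquad \|K_S(P'\times\kappa')-K_S(Q'\times\kappa')\|\le\theta .$$

*Proof.* In this proof, draw the contexts of views from $\kappa'$. By (6), the expected discrepancy of a panel is then at most $\beta=4\gamma(4MU)^T=\theta/(8M)$.

For any panel $C_1,\dots,C_T$, the law of the labels under $P'$ is at most $M$ times their law under $\nu_X$. The relative entropy between these laws is therefore at most $\log M$. By the chain rule there is a $t<T$ with
$$\mathbb E\sum_cP'(c)\,\mathrm{KL}\big(P'(c'\mid c)\,\big\|\,\nu_X(c'\mid c)\big)\le\frac{\log M}{T},$$
where $c$ denotes the first $t$ labels and $c'$ the next one.

Let $h(x)$ be the expectation of $P'(c)/\nu_X(c)$ over $C_1,\dots,C_t$ and the labels they give to $x$, with $0/0=0$. Then $0\le h\le M$. Under $h\nu_X$, the view $C_{t+1}$ has label law
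$$\mathbb E_{C_1,\dots,C_t}\sum_cP'(c)\,\nu_X(c'\mid c).$$
By Pinsker's and Jensen's inequalities, a random view $C$ therefore satisfies
$$\mathbb E\|CP'-C(h\nu_X)\|\le\sqrt{2\log M/T}\le\theta/4 .$$

Both $C(h\nu_X)$ and $C(hq_X)$ are obtained from the joint measures of $t+1$ labels by applying the same weights, which lie in $[0,M]$. Hence
$$\mathbb E\|C(h\nu_X)-C(hq_X)\|\le M\beta=\theta/8 .$$
In particular $\|hq_X\|$ is within $\theta/8$ of 1. So $Q'=hq_X/\|hq_X\|$ satisfies $Q'\le2Mq_X$ and $\mathbb E\|CP'-CQ'\|\le\theta/2$.

Each kind of view occurs with probability $1/2$, so each kind has expected discrepancy at most $\theta$. Both claims now follow from (4), the second after averaging over $z\sim\kappa'$. ∎

The learner does not know the derivation trees, but the analysis can follow them. Take the components of Lemma 1 for $R=[n]$ and $\alpha=\theta$. The *height* of a scope is its greatest distance from a leaf below it.

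**Lemma 9.** *A component $P_v$ on a scope $S$ of height $i$ satisfies $W(P_v,K_SP_v)\le6\theta i$.*

*Proof.* If $i=0$, then $K_S$ is the identity. Otherwise, by convexity, it is enough to treat one term $P_a\times P_b$, on a split $(X,Z)$.

Apply Lemma 8 to $P_a$, with contexts from $P_b\le2M\kappa_Z$, to get $Q_a$. Then apply it to $P_b$, with contexts from $Q_a\le2Mr_X\le4MU\kappa_X$, to get $Q_b$.

By the inductive hypothesis, Lemma 8 and Lemma 6, in that order,
$$\begin{aligned}W(P_a,Q_a)&\le W(P_a,K_XP_a)+W(K_XP_a,K_XQ_a)+W(K_XQ_a,Q_a)\\&\le6\theta(i-1)+3\theta .\end{aligned}$$
The same holds for $b$, and so
$$W(P_a\times P_b,\;Q_a\times Q_b)\le6\theta(i-1)+3\theta .$$
Since $Q_a\times Q_b\le4M^2\lambda_S$, Lemma 6 gives
$$W\big(Q_a\times Q_b,\;K_S(Q_a\times Q_b)\big)\le2\theta .$$
Finally, passing through $K_S(Q_a\times P_b)$ and using the second conclusion of Lemma 8 twice,
$$W\big(K_S(Q_a\times Q_b),\;K_S(P_a\times P_b)\big)\le\theta .$$
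The last three bounds sum to $6\theta i$. ∎

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $P$ be the distribution on sentences of length $n$ of any binary probabilistic multiple context-free grammar over $\Sigma$, with dimension at most $k$ and at most $N$ nonterminals. Given these parameters, $0<\varepsilon,\delta<1/2$, and independent samples from $P$, Algorithm 1 outputs, with probability at least $1-\delta$, a generator $Q$ with $W(P,Q)\le\varepsilon$. The number of samples, the running time and the time to generate a sentence are at most*
$$\exp\Big(\big(k\log(nN|\Sigma|/\delta)/\varepsilon\big)^c\Big).$$

*Proof.* Write $q$ and $K$ for $q_{[n]}$ and $K_{[n]}$. Let $P_0$ be the root component, and put $Q_0=q/\|q\|$.

By (4) and (6), $\|KP-Kq\|\le4\gamma$. So $\|q\|$ is within $4\gamma$ of 1, which gives $Q_0\le2\lambda_{[n]}$ and $\|KP-KQ_0\|\le8\gamma\le\theta$. Consider the sequence
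$$P,\quad P_0,\quad KP_0,\quad KP,\quad KQ_0,\quad Q_0 .$$
By Lemmas 1, 9 and 6, the successive distances are at most $\theta$, $6d\theta$, $\theta$, $\theta$ and $2\theta$. Hence $W(P,Q_0)\le(6d+5)\theta$.

To sample from $Q_0$, draw from $r_{[n]}/\|r_{[n]}\|$ and accept with probability $q/r_{[n]}$. The acceptance rate is at least $1/(2U)$. The remaining allowance $\theta$ covers the error in Lemma 2 and a moderate cutoff on the rejection loops. Lemma 7 gives the bounds on time and data. ∎

Sentences of varying length need no new idea. Put sentences of different lengths at distance 1, and suppose that lengths above $n$ have total probability at most $\varepsilon$. Estimate the probability of each length up to $n$ to within $\varepsilon/(2n)$. Apply the theorem to each length whose estimate is at least $\varepsilon/n$, learning length 1 by counting. The resulting mixture has error $O(\varepsilon)$, with a time bound of the same form.

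## 8 Conclusion

For fixed accuracy and dimension, every binary probabilistic multiple context-free source can be learned in transport distance from raw sentences in quasi-polynomial time. Nesting, crossing dependencies and ambiguity do not prevent this. Whatever remains hard to learn can be repaired by changing a small fraction of the words.

The method is distributional throughout. The learner places fragments in contexts, substitutes exemplars for their parts, and checks that real and generated fragments respond alike. These checks do the work for which Clark (2010) used an oracle, with an approximate guarantee in place of exact identification.

The result has clear limits. The exponent is large, so the algorithm is not practical, and the amount of data is quasi-polynomial as well as the time. The learner produces neither a grammar nor parse trees. A sentence within $\varepsilon n$ substitutions of a grammatical one may still be ungrammatical. It would be valuable to know whether the same guarantee can be met by a grammar, and whether it survives when the source is only close to one.
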